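\documentclass{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{problem}[2][Problem]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}\hskip \labelsep {\bfseries #2}]}{\end{trivlist}}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\Odd}{\mathrm{Odd}}
\newcommand{\Even}{\mathrm{Even}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The exact overcharge of truthful cost sharing under dynamic speed-scaling with a fixed job order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The operator of a shared speed-scalable machine has to recover the energy cost from users whose delay penalties are private. For a fixed job order, optimal speeds and power function $s^\alpha$, Dürr, Je\.z and Vásquez gave a truthful mechanism that collects between $1$ and $\alpha+1$ times the energy cost, and asked whether the overcharge can be returned. We determine the best possible factor in their setting. For every $\alpha>1$ and $n\ge2$ users, in the worst case over workloads and penalties, it is exactly
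\[
1+\alpha(n-1)\left(1-\frac{\sum_{k\text{ even}}\binom nk k^{1-1/\alpha}}{\sum_{k\text{ odd}}\binom nk k^{1-1/\alpha}}\right),
\]
which tends to $1$ exponentially fast. It is attained with non-negative cost shares. For sufficiently large $n$ we also find the best factor when nobody may pay more than in the original mechanism. Finally, if the operator must use a socially optimal order, then we show that the factor is $1+\Omega(1/\sqrt n)$.
\end{abstract}

\paragraph{Keywords:}
scheduling, energy management, mechanism design, budget balance, redistribution, lower bounds.

\section{Introduction}

When several users share a computer, each of them benefits from a high processor speed, and somebody has to pay for the energy. A charging scheme should make the users reveal how urgent their jobs are. It should also collect little more than the energy bill, since any excess is lost to the users.

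The speed-scaling model goes back to Yao, Demers and Shenker~\cite{YDS}. For the trade-off between energy and weighted completion time on one machine, Megow and Verschae~\cite{MV} gave an approximation scheme. Dürr, Je\.z and Vásquez~\cite{DJV} considered private delay penalties; see~\cite{DJV2} for a game in which users announce deadlines. The mechanism of~\cite{DJV} fixes the job order and runs the jobs at the speeds that are optimal for this order. It is truthful and collects at most $\alpha+1$ times the energy cost. That paper closes with two directions: returning the overcharge, and letting the announcements influence the order.

Returning a surplus without harming incentives is known as redistribution. For auctions of identical items, Guo and Conitzer~\cite{GC} and Moulin~\cite{M09} found the optimal rebates, which are linear in the sorted bids. For sequencing at constant speed the budget can be balanced exactly~\cite{Suijs}. Under speed-scaling, however, the speed of the first job is a public good, whose optimal level depends on the sum of all announcements. Less is known about such problems. For the binary public project~\cite{Nar}, Guo~\cite{Guo} recently proved a loss of $O(1/\log\log n)$ and reports exact optima for at most five agents. For sharing a convex production cost, Moulin~\cite{M10} introduced a residual rule whose imbalance decreases polynomially for power costs; its fairness properties were established by Egozcue~\cite{Ego}. We are not aware of an earlier lower bound on the overcharge in the model of~\cite{DJV}.

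In this paper we determine how far the factor $\alpha+1$ can be lowered. Let $\beta=1-1/\alpha$ and
\[
\Odd_n=\sum_{k\text{ odd}}\binom nk k^\beta,\qquad
\Even_n=\sum_{k\text{ even}}\binom nk k^\beta,\qquad
\delta_n=1-\frac{\Even_n}{\Odd_n}.
\]
Our main result (Theorem~\ref{thm:main}) concerns truthful mechanisms that produce the same schedule as~\cite{DJV} and cover the energy cost. For every $\alpha>1$ and $n\ge2$, the best factor that they can guarantee over all workloads and penalties is
\[
\rho_n=1+\alpha(n-1)\delta_n .
\]
For fixed $\alpha$ we have $\rho_n-1=\Theta\big(2^{-n}n^{1/\alpha}(\ln n)^{-\beta}\big)$. Some rounded values follow.
\begin{center}
\begin{tabular}{c|c|ccccc}
 & factor in \cite{DJV} & $\rho_2$ & $\rho_3$ & $\rho_4$ & $\rho_5$ & $\rho_{10}$\\ \hline
$\alpha=2$ & 3 & 1.586 & 1.414 & 1.243 & 1.135 & 1.006\\
$\alpha=3$ & 4 & 1.619 & 1.375 & 1.202 & 1.105 & 1.004
\end{tabular}
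\end{center}
The optimal cost shares are non-negative, while the lower bound allows subsidies as well.

We then examine three variants. If the operator may only give rebates on the charges of~\cite{DJV}, the best factor is $1+\alpha(n-1)\delta_{n-1}$ for all sufficiently large $n$ (Theorem~\ref{thm:rebate}). If in addition the charges must stay non-negative, or if every player must pay at least the energy of his own job, then $\alpha+1$ cannot be improved (Theorem~\ref{thm:tight}). If the order has to be socially optimal, exponential convergence is impossible: the factor is $1+\Omega(1/\sqrt n)$ (Theorem~\ref{thm:order}).

Our main lower bounds use alternating sums over a cube of profiles, a classical obstruction to budget balance~\cite{Walker}. Most of the work goes into showing that for a fixed order a single cube gives the exact answer. This is a question about approximation by sums of functions of fewer variables~\cite{DS}. For absolute error on a bounded box and a mixed derivative of constant sign, results of this kind go back to Rivlin and Sibner~\cite{RS} and Flatto~\cite{Flatto}. We need relative error on the whole orthant, with constraints on each summand. We represent the power function by independent exponential variables, a device also used in~\cite{Ego}, and combine it with a weighting of the hypercube and an inequality for sums of Bernoulli variables.

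\section{The Model}

We use the model of~\cite{DJV}, allowing any $\alpha>1$. There are $n\ge2$ players. The job of player $i$ has a public workload $w_i>0$ and a private delay penalty $p_i>0$. A schedule consists of an order and of execution lengths $\ell_i$. Job $i$ consumes energy $e_i=w_i^\alpha\ell_i^{1-\alpha}$ and completes at time $C_i$. The energy cost is $E=\sum_ie_i$ and the social cost is $E+\sum_ip_iC_i$. Player $i$ is charged $b_i$ and wants to minimize $p_iC_i+b_i$. Schedules and charges are functions of the workloads and of the announced penalties, which we also denote by $\vec p$. Throughout,
\[
\gamma=1/\alpha,\qquad \beta=1-\gamma,\qquad v_k=\alpha(\alpha-1)^{-\beta}w_k,\qquad P_k=\sum_{j=k}^np_j .
\]
We often specify the workloads through their multiples $v_k$.

For the order $1,\dots,n$, the social cost is $\sum_k(w_k^\alpha\ell_k^{1-\alpha}+P_k\ell_k)$. Minimizing each term, as in~\cite{DJV}, gives the optimal lengths, the energies and the optimal value $S$:
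\begin{equation}\label{eq:opt}
\ell_k=\beta v_kP_k^{-\gamma},\qquad e_k=\gamma v_kP_k^\beta,\qquad S(\vec p)=\sum_{k=1}^nv_kP_k^\beta=\alpha E .
\end{equation}
A \emph{fixed-order mechanism} uses this schedule with an arbitrary charging scheme. An \emph{optimal-order mechanism} uses a schedule that minimizes the social cost over all orders and lengths, with ties broken arbitrarily. In both cases $S(\vec p)$ denotes the social cost of the chosen schedule. It equals $\alpha E$ and extends continuously to vectors with zero entries.

The mechanism of~\cite{DJV} is the fixed-order mechanism with charges
\begin{equation}\label{eq:djv}
b_i^0=S-p_iC_i-h_i^0,\qquad h_i^0=\sum_{k<i}v_k(P_k-p_i)^\beta+\sum_{k>i}v_kP_k^\beta .
\end{equation}

\subsection{Desirable properties}

We require a mechanism to be
\begin{itemize}
\item \emph{truthful}: whatever the others announce, a player minimizes his cost by announcing his true penalty;
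\item \emph{$\rho$-budget-balanced}: $E\le\sum_ib_i\le\rho E$ for all workloads and announcements. If this holds for a given workload vector $\vec w$ and all announcements, we say that it holds \emph{on $\vec w$}.
\end{itemize}
We also consider three optional properties of a fixed-order mechanism. It is \emph{non-negative} if always $b_i\ge0$, \emph{self-covering} if always $b_i\ge e_i$, and a \emph{rebate mechanism} if always $b_i\le b_i^0$. The charges~\eqref{eq:djv} are truthful, $(\alpha+1)$-budget-balanced and self-covering~\cite[Theorem 2 and proof of Theorem 3]{DJV}, so they have all three properties.

\section{Optimizing the overcharge}

The operator faces the following problem.

\begin{problem}{A}
Given $n$ and $\alpha$, find a truthful $\rho$-budget-balanced fixed-order mechanism with $\rho$ as small as possible.
\end{problem}

We start from the characterization of Groves~\cite{Groves} and Holmström~\cite{Holm}, whose proof is short in our setting.

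\begin{lemma}\label{lem:groves}
A fixed-order or optimal-order mechanism is truthful if and only if
\begin{equation}\label{eq:groves}
b_i=S(\vec p)-p_iC_i-h_i(\vec p_{-i})
\end{equation}
for some functions $h_i$ that do not depend on $p_i$. In this case $\sum_ib_i-E=(n-1)S-\sum_ih_i$, and the mechanism is $(1+\alpha(n-1)\delta)$-budget-balanced if and only if
\begin{equation}\label{eq:bb}
(1-\delta)S\le\frac1{n-1}\sum_{i=1}^nh_i\le S .
\end{equation}
A truthful fixed-order mechanism is non-negative if and only if $h_i(\vec p_{-i})\le S(0,\vec p_{-i})$ for all $i$ and $\vec p_{-i}$.
\end{lemma}

\begin{proof}
Under~\eqref{eq:groves}, the cost of player $i$ is, up to $h_i$, the social cost of the chosen schedule evaluated with his true penalty. The true announcement minimizes it. Conversely, fix $\vec p_{-i}$ in a truthful mechanism. Both $p_iC_i+b_i$ and $S$ are minima of affine functions of $p_i$, and both have supergradient $C_i$ at every $p_i>0$. Two such concave functions differ by a constant.

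Summing~\eqref{eq:groves} and using $S=E+\sum_ip_iC_i$ gives the formula for $\sum_ib_i-E$. Then~\eqref{eq:bb} follows from $S=\alpha E$.

Finally, concavity gives $S-p_iC_i\ge S(0,\vec p_{-i})$. The difference tends to zero as $p_i\to0$, because $p_iC_i\le p_i^\beta\sum_kv_k$ by~\eqref{eq:opt}.
\end{proof}

Only the term $v_1P_1^\beta$ of $S$ depends on all penalties. This leads to an approximation problem. The shift $a$ in its statement is needed only for rebate mechanisms.

\begin{problem}{B}
Given $m\ge2$ and $a\ge0$, let $f(X)=(a+X)^\beta-a^\beta$. Find functions $g_i(\vec x_{-i})$, $i=1,\dots,m$, whose sum approximates $f(x_1+\dots+x_m)$ with small relative error on $(0,\infty)^m$.
\end{problem}

We use the standard identity
\begin{equation}\label{eq:levy}
X^\beta=c\int_0^\infty(1-e^{-tX})\,t^{-1-\beta}\,dt,\qquad c=\frac\beta{\Gamma(\gamma)} .
\end{equation}
By the binomial theorem and an integration by parts, it gives
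\begin{equation}\label{eq:Delta}
\Delta_m:=\Odd_m-\Even_m=c\int_0^\infty(1-e^{-s})^ms^{-1-\beta}\,ds
=\frac{cm}\beta\int_0^\infty e^{-s}(1-e^{-s})^{m-1}s^{-\beta}\,ds .
\end{equation}
In particular $0<\Delta_m\le\Delta_1=1$. In the rest of this section we put $d=m-1$ and
\[
Z=\sum_{k=0}^d\binom dk(k+1)^{-\gamma}=\frac{\Odd_m+\Even_m}m,\qquad \varepsilon=\frac{\Delta_m}{mZ} .
\]
Then
\begin{equation}\label{eq:eps}
\frac{1-\varepsilon}{1+\varepsilon}=1-\delta_m,\qquad Z\ge2^dm^{-\gamma},\qquad \varepsilon\le2^{-d}.
\end{equation}

The solution of Problem B rests on two lemmas. The first says that an alternating sign reverses Jensen's inequality for $y^{-\gamma}$.

\begin{lemma}\label{lem:bern}
Let $Y-1$ be a finite sum of independent Bernoulli variables. Then
\[
\left|\mathbb E\big[(-1)^{Y-1}Y^{-\gamma}\big]\right|\le(\mathbb EY)^{-\gamma}.
\]
\end{lemma}

\begin{proof}
We first show that for $q\in[0,1]$ and every non-negative, non-decreasing, integrable function $\varphi$ on $(0,1)$,
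\begin{equation}\label{eq:cross}
\int_0^1\max(1-q,qu)\,\varphi(u)\,du\le\int_0^1u^q\varphi(u)\,du .
\end{equation}
For $q\in\{0,1\}$ the two sides are equal. Otherwise let $D(u)=u^q-\max(1-q,qu)$ and $u_0=(1-q)^{1/q}$. Since $u^q\ge qu$, we have $D\le0$ on $(0,u_0)$ and $D\ge0$ on $(u_0,1)$. Hence $\int D\varphi\ge\varphi(u_0)\int D$. A convex function lies below its chord, so
\[
\int_0^1\max(1-q,qu)\,du\le\max(1-q,\tfrac12)\le\frac1{1+q}=\int_0^1u^q\,du .
\]
Thus $\int D\ge0$, which proves~\eqref{eq:cross}.

For $y>0$ we have $y^{-\gamma}=\int_0^1u^{y-1}\lambda(u)\,du$, where $\lambda(u)=(\ln\frac1u)^{\gamma-1}/\Gamma(\gamma)$. This function is non-decreasing because $\gamma<1$. Let $q_1,q_2,\dots$ be the means of the Bernoulli variables. Then
\[
\left|\mathbb E\big[(-1)^{Y-1}Y^{-\gamma}\big]\right|
=\left|\int_0^1\prod_l(1-q_l-q_lu)\,\lambda(u)\,du\right|
\le\int_0^1\prod_l\max(1-q_l,q_lu)\,\lambda(u)\,du .
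\]
All factors on the right are non-negative and non-decreasing, and so are the functions $u^{q_l}$. By~\eqref{eq:cross} we may replace the factors by $u^{q_l}$, one at a time, without decreasing the integral. The result is $(1+\sum_lq_l)^{-\gamma}$.
\end{proof}

The second lemma concerns the hypercube whose vertices are the subsets of $\{1,\dots,m\}$, two sets being adjacent if they differ in one element.

\begin{lemma}\label{lem:cube}
For every $j\in\{1,\dots,m\}$ there are non-negative edge weights such that the edges at each vertex $A$ have total weight
\[
\frac1d\,\one[\,|A|\ge2\,]+\theta_j(A),\qquad\text{where}\quad
\theta_j(A)=\begin{cases}(-1)^{|A|-1}|A|^{-\gamma}/Z&\text{if }j\in A,\\0&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
For $0\le k\le d$, let $L_k$ be the class of $k$-element sets not containing $j$, and let $U_k=\{A\cup\{j\}:A\in L_k\}$. Put
\[
\tau_k=\binom dk\frac{(k+1)^{-\gamma}}Z,\qquad T_k=\sum_{l=k+1}^d\tau_l,\qquad N_k=\frac1d\binom dk .
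\]
Note that $\sum_k\tau_k=1$ and $T_d=0$. We spread each of the following amounts uniformly over the edges between the two indicated classes. All other edges get weight zero.
\begin{center}
\begin{tabular}{lll}
classes & amount & range\\ \hline
$U_0,\ U_1$ & $\tau_0$ & \\
$U_k,\ U_{k+1}$ & $T_k$ & $k$ odd, $1\le k<d$\\
$L_k,\ L_{k+1}$ & $T_k$ & $k$ even, $2\le k<d$\\
$L_k,\ U_k$ & $N_k-T_k$ & $k$ even, $2\le k\le d$\\
$L_k,\ U_k$ & $N_k-T_{k-1}$ & $k$ odd, $3\le k\le d$
\end{tabular}
\end{center}
The amounts are non-negative: $N_k\ge1$ for $1\le k<d$, and $T_{d-1}=\tau_d\le2^{-d}\le N_d$ by~\eqref{eq:eps}.

By symmetry it suffices to check the total received by each class. The classes $L_0$ and $L_1$ receive $0$, and $L_k$ receives $N_k$ for $k\ge2$. The class $U_0$ receives $\tau_0$, and $U_1$ receives $\tau_0+T_1=N_1-\tau_1$. For $k\ge2$, the class $U_k$ receives $N_k+(-1)^k(T_{k-1}-T_k)=N_k+(-1)^k\tau_k$. These are the required totals.
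\end{proof}

\begin{theorem}\label{thm:approx}
Let $m\ge2$, $a\ge0$ and $f(X)=(a+X)^\beta-a^\beta$. There are functions $g_i(\vec x_{-i})$ such that for all $\vec x\in(0,\infty)^m$, with $X=\sum_ix_i$,
\begin{enumerate}
\item[(i)] $(1-\delta_m)f(X)\le\sum_ig_i(\vec x_{-i})\le f(X)$;
\item[(ii)] $g_i(\vec x_{-i})\le f(X-x_i)/(m-1)$;
\item[(iii)] $g_i(\vec x_{-i})\ge f(X-x_i)/m$, provided that $m$ exceeds a threshold depending only on $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathbb P_t$ be the law of a vector $\vec z$ of $m$ independent exponential variables of rate $t$. Define a measure on $(0,\infty)^m$ by
\[
\mu=c\int_0^\infty\mathbb P_t\;e^{-at}t^{-1-\beta}\,dt .
\]
Let $A=\{l:z_l\le x_l\}$, and let $j^*$ be the index of the largest coordinate of $\vec z$, which is unique almost everywhere. Neither $\mu$ nor $j^*$ depends on $\vec x$. By~\eqref{eq:levy}, for every set $I$ of indices,
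\begin{equation}\label{eq:cover}
\mu(A\cap I\neq\emptyset)=f\Big(\sum_{l\in I}x_l\Big).
\end{equation}
The measure $\mu$ is infinite, but we only integrate bounded functions that vanish when $A=\emptyset$. By~\eqref{eq:cover}, these integrals are finite.

For $i\notin B$, let $\psi_i^j(B)$ be the weight of the edge $\{B,B\cup\{i\}\}$ constructed in Lemma~\ref{lem:cube} for the index $j$. Note that $\psi_i^j(\emptyset)=0$. Define
\[
\Psi_i=\int\psi_i^{j^*}(A\setminus\{i\})\,d\mu,\qquad
g_i=\frac1{1+\varepsilon}\left(\frac{f(X-x_i)}d-\Psi_i\right).
\]
The set $A\setminus\{i\}$ does not depend on $x_i$, so neither does $g_i$. Since $\Psi_i\ge0$, property~(ii) holds.

\medskip\noindent\emph{Proof of (i).}
We have $\sum_i\one[A\setminus\{i\}\ne\emptyset]=d\,\one[A\neq\emptyset]+\one[\,|A|\ge2\,]$. Together with~\eqref{eq:cover} and Lemma~\ref{lem:cube}, this gives
\[
(1+\varepsilon)\sum_ig_i=f(X)-r,\qquad r=\int\theta_{j^*}(A)\,d\mu .
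\]
By~\eqref{eq:eps}, it suffices to prove $|r|\le\varepsilon f(X)$.

Let $K(y)=\sum_l\min(x_l,y)$. Except at finitely many points, $K'(y)$ is the number of indices $j$ with $x_j\ge y$. Under $\mathbb P_t$, the event that $j^*=j$ and $z_j=y$ has density $te^{-ty}(1-e^{-ty})^{m-1}$ in $y$. Condition on this event. If $y>x_j$, then $\theta_j(A)=0$. If $y\le x_j$, then $j\in A$, and the other indices $l$ belong to $A$ independently, with probabilities
\[
\frac{1-e^{-t\min(x_l,y)}}{1-e^{-ty}}\ge\frac{\min(x_l,y)}y .
\]
The inequality follows from the concavity of $s\mapsto1-e^{-ts}$. So the conditional mean of $|A|$ is at least $K(y)/y$. By Lemma~\ref{lem:bern}, the conditional mean of $\theta_j(A)$ has absolute value at most $(y/K(y))^\gamma/Z$. Summing over $j$ and integrating over $t$ and $y$, we obtain
\[
|r|\le\frac1Z\int_0^{\max_lx_l}K'(y)\left(\frac y{K(y)}\right)^\gamma\omega(y)\,dy,\qquad
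\omega(y)=c\int_0^\infty e^{-t(a+y)}(1-e^{-ty})^{m-1}t^{-\beta}\,dt .
\]
Bound $1-e^{-ty}$ by $1-e^{-t(a+y)}$ and substitute $s=t(a+y)$. Then~\eqref{eq:Delta} yields
\[
\omega(y)\le\frac{\beta\Delta_m}m(a+y)^{-\gamma}.
\]
In the range of integration $K(y)\ge y$, hence $(a+y)K(y)/y\ge a+K(y)$. As $K$ increases from $0$ to $X$ on this range,
\[
|r|\le\frac{\Delta_m}{mZ}\int_0^{\max_lx_l}\beta\,(a+K(y))^{-\gamma}K'(y)\,dy=\varepsilon f(X).
\]

\medskip\noindent\emph{Proof of (iii).}
Let $B=A\setminus\{i\}$, $X'=X-x_i$ and $M=f(X')=\mu(B\ne\emptyset)$. By~\eqref{eq:cover} and concavity,
\[
\mu(|B|=1)=\sum_{l\ne i}\big(f(X')-f(X'-x_l)\big)\ge\beta X'(a+X')^{-\gamma}\ge\beta M,
\]
where the last step uses $a(a+X')^{-\gamma}\le a^\beta$. Therefore $\mu(|B|\ge2)\le\gamma M$. We split the integral $\Psi_i$ into three parts. All constants hidden in $O(\cdot)$ are absolute.

First, let $j^*=i$. The edge joins $L_{|B|}$ to $U_{|B|}$. Its weight is at most $1/d$, and it is zero unless $|B|\ge2$. Under $\mathbb P_t$, condition on the two smallest elements of $B$. The remaining $m-2$ coordinates stay independent, $z_i$ keeps its law, and each of the others is stochastically at least as large as $z_i$. So $j^*=i$ has conditional probability at most $1/(m-2)$. This part contributes at most $\gamma M/((m-1)(m-2))$.

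Second, let $|B|=2$ and $j^*\in B$. The edge is one of the $d(d-1)$ edges between $U_1$ and $U_2$, so its weight is $O(m^{-2})$. Under $\mathbb P_t$, conditioning on $B$ preserves independence, makes the coordinates in $B$ stochastically smaller, and makes no other coordinate smaller. So $j^*\in B$ has conditional probability at most $2/m$. This part contributes $O(m^{-3})M$.

In all remaining cases the weight is at most $\tau_0=1/Z$, or at most $T_k/\binom d{k+1}$ for some $k\ge2$. The latter is at most $1/\binom d3$ if $k+1\le d/2$, and at most $d/Z$ otherwise. By~\eqref{eq:eps}, this part also contributes $O(m^{-3})M$.

Altogether $\Psi_i\le(\gamma m^{-2}+O(m^{-3}))M$. Since $1/d\ge m^{-1}+m^{-2}$ and $\varepsilon\le2^{-d}$, we get
\[
g_i\ge\left(\frac1m+\frac\beta{m^2}-O(m^{-3})\right)M,
\]
which is at least $M/m$ for large $m$.
\end{proof}

\section{Mechanism design problem}

We now define the optimal fixed-order mechanism. Let $g_1,\dots,g_n$ be the functions of Theorem~\ref{thm:approx} for $m=n$ and $a=0$. For $k\ge2$ put
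\[
D_k=\sum_{j=k}^n(P_k-p_j)^\beta-(n-k)P_k^\beta .
\]
The operator charges according to~\eqref{eq:groves}, with $h_i=\sum_kv_kh_{ik}$, where
\begin{equation}\label{eq:mech}
h_{i1}=(n-1)g_i(\vec p_{-i}),\qquad\text{and for }k\ge2,\quad
h_{ik}=\begin{cases}P_k^\beta-D_k&\text{if }i=1,\\ P_k^\beta&\text{if }1<i<k,\\ (P_k-p_i)^\beta&\text{if }i\ge k.\end{cases}
\end{equation}

\subsection{Truthfulness}

\begin{lemma}\label{lem:truth}
The mechanism~\eqref{eq:mech} is truthful and non-negative.
\end{lemma}

\begin{proof}
No $h_{ik}$ depends on $p_i$, so the mechanism is truthful by Lemma~\ref{lem:groves}. Summing $(P_k-p_j)^\beta\ge(P_k-p_j)P_k^{-\gamma}$ over $j\ge k$ shows that $D_k\ge0$. With Theorem~\ref{thm:approx}(ii), it follows that every $h_{ik}$ is at most the value of $P_k^\beta$ at $p_i=0$. Hence $h_i\le S(0,\vec p_{-i})$, and Lemma~\ref{lem:groves} applies again.
\end{proof}

\subsection{Efficiency and overcharging}

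The lower bounds use the following observation. Fix a set $I$ of players, values $\bar p_i>0$ and $\eta>0$. For $A\subseteq I$, let $\vec p^A$ be the profile in which each $i\in A$ announces $\bar p_i$ and all other players announce $\eta$. If $h$ does not depend on $p_i$ for some $i\in I$, then pairing $A$ with $A\cup\{i\}$ gives
\begin{equation}\label{eq:alt}
\sum_{A\subseteq I}(-1)^{|A|}h(\vec p^A)=0 .
\end{equation}
We let $\eta$ tend to zero only after the functions $h_i$ have been eliminated, so no regularity of the charges is assumed.

\begin{theorem}\label{thm:main}
Let $\alpha>1$, $n\ge2$ and $\rho_n=1+\alpha(n-1)\delta_n$. The truthful and non-negative mechanism~\eqref{eq:mech} is $\rho_n$-budget-balanced. Conversely, if a truthful fixed-order mechanism is $\rho$-budget-balanced on $\vec w$, then
\[
\rho-1\ge\frac{w_1}{w_1+\dots+w_n}\,(\rho_n-1).
\]
In particular, the optimal value of Problem A is $\rho_n$.
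\end{theorem}

\begin{proof}
For $k\ge2$, the definition of $D_k$ gives $\sum_ih_{ik}=(n-1)P_k^\beta$. By Theorem~\ref{thm:approx}(i), the sum $\sum_ih_{i1}$ lies between $(1-\delta_n)(n-1)P_1^\beta$ and $(n-1)P_1^\beta$. So~\eqref{eq:bb} holds with $\delta=\delta_n$.

For the lower bound write $\rho=1+\alpha(n-1)\delta$. Take $I=\{1,\dots,n\}$ and $\bar p_i=1$. By~\eqref{eq:alt}, the function $\sum_ih_i$ has the same total over the odd sets as over the even sets. Hence~\eqref{eq:bb} implies
\[
(1-\delta)\sum_{|A|\text{ odd}}S(\vec p^A)\le\sum_{|A|\text{ even}}S(\vec p^A).
\]
Let $\eta\to0$. The terms of $S$ with $k\ge2$ do not depend on $p_1$, so the odd sum exceeds the even sum by exactly $v_1\Delta_n$. Since $P_k\le P_1=|A|$, the odd sum is at most $\Odd_n\sum_kv_k$. Therefore
\[
\delta\ge\frac{v_1}{\sum_kv_k}\cdot\frac{\Delta_n}{\Odd_n}=\frac{w_1}{\sum_kw_k}\,\delta_n .
\]
The last claim follows by fixing $w_1$ and letting $w_2,\dots,w_n$ tend to zero.
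\end{proof}

Applied to equal workloads, the theorem also shows that choosing the order from the workloads can reduce the worst-case overcharge by a factor of at most $n$.

\begin{corollary}
Among truthful fixed-order mechanisms that cover the energy cost, the least possible worst-case ratio between the players' total cost $\sum_i(p_iC_i+b_i)$ and the optimum $S$ for that order is $1+(n-1)\delta_n$. For fixed $\alpha$ and $n\to\infty$,
\[
(n-1)\delta_n\sim\frac{2^{1+\beta}}{\Gamma(1/\alpha)}\cdot\frac{n^{1/\alpha}}{2^n(\ln n)^\beta}.
\]
\end{corollary}

\begin{proof}
The total cost is $S+(\sum_ib_i-E)$ and $S=\alpha E$, so the first claim follows from Theorem~\ref{thm:main}. Substituting $s=u\ln n$ in~\eqref{eq:Delta} gives
\[
(\ln n)^\beta\Delta_n=c\int_0^\infty(1-n^{-u})^nu^{-1-\beta}\,du\longrightarrow c\int_1^\infty u^{-1-\beta}\,du=\frac1{\Gamma(\gamma)} .
\]
Dominated convergence applies because $(1-n^{-u})^n\le u\ln n\,(1-n^{-1/2})^{n-1}=O(u)$ for $u\le1/2$, uniformly in $n$. By the law of large numbers, $\Odd_n+\Even_n\sim2^n(n/2)^\beta$. As $0<\Delta_n\le1$, we get $\Odd_n\sim2^{n-1}(n/2)^\beta$. It remains to recall that $\delta_n=\Delta_n/\Odd_n$.
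\end{proof}

\subsection{Returning the overcharge by rebates}

The mechanism~\eqref{eq:mech} may charge some players more than~\eqref{eq:djv} does. We now forbid this. By Lemma~\ref{lem:groves}, the amount available for rebates is
\begin{equation}\label{eq:surplus}
\sum_ib_i^0-E=\sum_{k=1}^nv_kV_k,\qquad V_k=\sum_{i>k}\big(P_k^\beta-(P_k-p_i)^\beta\big)\ge0 .
\end{equation}
We write $S'=\sum_{k\ge2}v_kP_k^\beta$, which equals $h_1^0$.

\begin{theorem}\label{thm:rebate}
For $\alpha>1$ and $n\ge2$, every truthful $\rho$-budget-balanced rebate mechanism has
\[
\rho\ge1+\alpha(n-1)\delta_{n-1}.
\]
This bound is attained whenever $n$ exceeds a threshold depending only on $\alpha$.
\end{theorem}

\begin{proof}
The rebates $h_i-h_i^0$ are non-negative and the energy cost is covered. So the rebate of player $1$ is at most~\eqref{eq:surplus}, for every value of $p_1$. As $p_1\to\infty$ we have $V_1\to0$, while $V_k\le(n-2)P_k^\beta$ for $k\ge2$. Hence
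\begin{equation}\label{eq:h1}
0\le h_1\le(n-1)S' .
\end{equation}
Write $\rho=1+\alpha(n-1)\delta$. By~\eqref{eq:bb} and~\eqref{eq:h1},
\[
(1-\delta)S-S'\le\frac1{n-1}\sum_{i\ge2}h_i\le S .
\]
Applying~\eqref{eq:alt} with $I=\{2,\dots,n\}$ and $\bar p_i=1$, we obtain
\[
\sum_{|A|\text{ odd}}\big((1-\delta)S(\vec p^A)-S'(\vec p^A)\big)\le\sum_{|A|\text{ even}}S(\vec p^A).
\]
Fix $v_1=1$ and let $\eta,v_2,\dots,v_n$ tend to zero. This gives $(1-\delta)\Odd_{n-1}\le\Even_{n-1}$, that is, $\delta\ge\delta_{n-1}$.

For the upper bound, apply Theorem~\ref{thm:approx} with $m=n-1$ and $a=p_1$ to the variables $p_2,\dots,p_n$. Call the resulting functions $g_2,\dots,g_n$. Player $1$ receives the rebate $\sum_{k\ge2}v_kV_k$, and player $i\ge2$ receives
\[
v_1\big(p_1^\beta+(n-1)g_i-(P_1-p_i)^\beta\big).
\]
No rebate depends on the announcement of its recipient, so the mechanism is truthful. The rebates are non-negative for large $n$ by Theorem~\ref{thm:approx}(iii). Adding them to $\sum_ih_i^0=(n-1)S-\sum_kv_kV_k$ yields
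\[
\frac1{n-1}\sum_ih_i=S'+v_1\Big(p_1^\beta+\sum_{i\ge2}g_i\Big).
\]
By Theorem~\ref{thm:approx}(i), the last parenthesis lies between $(1-\delta_{n-1})P_1^\beta$ and $P_1^\beta$. So~\eqref{eq:bb} holds with $\delta=\delta_{n-1}$.
\end{proof}

The next theorem shows that a rebate mechanism can improve on $\alpha+1$ only by subsidizing some player. It also shows that the charges of~\cite{DJV} are optimal among self-covering ones.

\begin{theorem}\label{thm:tight}
Let $\alpha>1$ and $n\ge2$. If a truthful $\rho$-budget-balanced fixed-order mechanism is self-covering, or is a non-negative rebate mechanism, then $\rho\ge\alpha+1$.
\end{theorem}

\begin{proof}
In both cases the mechanism is non-negative, so $h_i\le S(0,\vec p_{-i})$ for all $i$. In both cases also $h_1\le(n-1)S'$. For rebate mechanisms this is~\eqref{eq:h1}. For self-covering mechanisms, \eqref{eq:opt} and~\eqref{eq:groves} give
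\[
0\le b_1-e_1=\beta v_1P_2P_1^{-\gamma}+S'-h_1,
\]
and letting $p_1\to\infty$ shows that $h_1\le S'$.

Using $h_i\le S$ for $i\ge3$, we get at every profile
\[
\frac{\rho-1}\alpha\,S\ge(n-1)S-\sum_ih_i\ge S-(n-1)S'-S(0,\vec p_{-2}).
\]
Fix $p_2=1$ and $v_1=1$, and let all other penalties and workloads tend to zero. Then $S\to1$, $S'\to0$ and $S(0,\vec p_{-2})\to0$. Hence $\rho-1\ge\alpha$.
\end{proof}

\subsection{Overcharging under the optimal order}

When the order is optimized, $S$ is no longer smooth. We construct an instance in which the best order of two large jobs depends on the total penalty of many small jobs.

\begin{theorem}\label{thm:order}
For every $\alpha>1$ there is $c_\alpha>0$ such that, for all sufficiently large $n$, every truthful $\rho$-budget-balanced optimal-order mechanism has $\rho\ge1+c_\alpha/\sqrt n$.
\end{theorem}

\begin{proof}
Constants in this proof depend only on $\alpha$. Let $u(y)=(y+1)^\beta-y^\beta$. By~\eqref{eq:levy}, $u$ is the Laplace transform of a positive density, so $(\ln u)''>0$ on $(0,\infty)$ by the Cauchy--Schwarz inequality. Consequently
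\[
R(y)=1+\frac{u(y+1)}{u(y+2)}
\]
has a strictly negative derivative for $y\ge0$. Put $W=R(1)>1$, $m=n-2$ and $k_0=\lfloor m/2\rfloor$. Jobs $1$ and $2$ are \emph{large} and the others are \emph{small}, with
\[
(v_1,\bar p_1)=(1,1),\qquad(v_2,\bar p_2)=(W,2),\qquad(v_j,\bar p_j)=(W/k_0,1/k_0)\quad\text{for }j\ge3 .
\]
By Lemma~\ref{lem:groves}, $0\le(n-1)S-\sum_ih_i\le(\rho-1)S/\alpha$. Apply~\eqref{eq:alt} with $I=\{1,\dots,n\}$ and let $\eta\to0$. All values $S(\vec p^A)$ are at most $(\sum_jv_j)(\sum_j\bar p_j)^\beta=O(1)$, so
\begin{equation}\label{eq:order}
(n-1)\Big|\sum_A(-1)^{|A|}S(\vec p^A)\Big|\le(\rho-1)\cdot O(2^n).
\end{equation}

We now evaluate $S(\vec p^A)$ for $\eta=0$. Jobs outside $A$ do not affect the terms of the other jobs, and they contribute nothing when placed last. Suppose that a small job $s\in A$ immediately precedes a large job $l\in A$, and that the jobs after them have total penalty $t$. Exchanging the two lowers the social cost by
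\[
v_s\big[(t+p_l+p_s)^\beta-(t+p_s)^\beta\big]-v_l\big[(t+p_l+p_s)^\beta-(t+p_l)^\beta\big].
\]
By concavity and $p_s\le p_l$, the first bracket divided by $p_l$ is at least the second divided by $p_s$. Since $v_sp_l\ge v_lp_s$, the difference is non-negative. So some optimal order starts with the large jobs of $A$.

Let $A$ contain $k$ small jobs, and put $y=k/k_0\in[0,3]$. The contribution of the small jobs depends only on $k$. The large jobs contribute $0$, $(1+y)^\beta$, $W(2+y)^\beta$ or $\min(\Phi_1(y),\Phi_2(y))$ when $A\cap\{1,2\}$ is $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$, respectively. Here
\[
\Phi_1(y)=(3+y)^\beta+W(2+y)^\beta,\qquad\Phi_2(y)=W(3+y)^\beta+(1+y)^\beta .
\]
Let $G(y)=\min(\Phi_1(y),\Phi_2(y))-(1+y)^\beta-W(2+y)^\beta$ and $G_k=G(k/k_0)$. Then
\[
\sum_A(-1)^{|A|}S(\vec p^A)=\sum_{k=0}^m(-1)^k\binom mkG_k
=\sum_{k=0}^{m-2}(-1)^k\binom{m-2}k(G_k-2G_{k+1}+G_{k+2}).
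\]

The difference $\Phi_1(y)-\Phi_2(y)=u(y+2)(R(y)-W)$ vanishes only at $y=1$, where its derivative is $-J$ for some constant $J>0$. Hence $G(y)+J\max(y-1,0)$ has a Lipschitz derivative on $[0,3]$. Uniformly in $k$, it follows that
\[
G_k-2G_{k+1}+G_{k+2}=-\frac J{k_0}\one[k=k_0-1]+O(m^{-2}).
\]
Thus the alternating sum has absolute value at least
\[
\frac J{k_0}\binom{m-2}{k_0-1}-O(2^mm^{-2})=\Omega(2^nn^{-3/2}),
\]
since the binomial coefficient is a central one. Substituting this in~\eqref{eq:order} completes the proof.
\end{proof}

\section{Final remark}

For a fixed order with optimal speeds, Theorem~\ref{thm:main} gives the least worst-case overcharge for all $n\ge2$ and $\alpha>1$. Our charges are given by explicit integrals, and we have not studied the complexity of evaluating them. For rebate mechanisms the lower bound holds for all $n\ge2$, but we have constructed a matching mechanism only for large $n$.

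For the optimal order we have only a lower bound, and we do not claim that it is tight. It shows that the two directions proposed in~\cite{DJV} interfere: a truthful mechanism with exponentially small overcharge cannot always use a socially optimal schedule. We leave open the best overcharge of mechanisms that do.

\end{document}
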